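# Gaussian process optimization with failures: a short convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a Gaussian process whose evaluation fails wherever a second, independent Gaussian process is nonpositive. Bachoc, Helbert and Picheny established the almost sure convergence of an expected improvement algorithm for this problem. We give a shorter proof of both parts of their theorem, under the same assumptions and without any martingale convergence theorem. It rests on two observations: the improvements telescope, and a run that avoids a ball depends only on the processes outside that ball. We also settle the case where no feasible point is known yet, in which the original criterion is undefined.

## 1 Introduction

Expected improvement [9, 7] is a standard rule for choosing where to evaluate a costly function, modeled as a Gaussian process $Y$ on a compact hypercube $\mathcal D\subset\mathbb R^d$. Vazquez and Bect [11] showed that its evaluation points are almost surely dense under the no-empty-ball (NEB) property. Bect, Bachoc and Ginsbourger [3] proved consistency for all continuous Gaussian processes by a supermartingale method. Bull [4] obtained rates for functions in a reproducing kernel Hilbert space.

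Many computer codes crash on part of their domain. Bachoc, Helbert and Picheny [2] model the set of successful inputs as $\{Z>0\}$, for a second Gaussian process $Z$ of which only signs are observed. Their main result, Theorem 1 of [2], is the convergence of expected improvement in this model. Later work treats other criteria [6, 12], but we know of no other proof of that theorem.

The proof in [2] recasts the algorithm as a stepwise uncertainty reduction strategy and shows that an auxiliary supermartingale converges. It then adapts from [3] the almost sure uniform convergence of the conditional means. For density, it compares the conditional variances of $\mathbf 1_{Z(v)>0}$ given the signs and given the latent values, and applies martingale convergence again.

Our contribution is a proof that needs none of these steps. A telescoping sum shows that no feasible point beats the limit of the current best value. If a ball is never visited, this limit is determined by the processes outside the ball. Under the NEB property, the center of the ball then has a positive conditional probability of being feasible and better. So almost surely every ball is visited.

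Several ingredients come from earlier work. Summing expected gains underlies [3], and the boundedness of the total improvement is used in [4]. Our lower bound on the expected improvement is a uniform version of one in [11], which also reduces density to countably many null events. The fact that an algorithm cannot detect changes inside an unvisited ball is classical in global optimization (see [10]). Our main simplification is to use this fact through a single conditioning, on both processes outside the ball.

Section 2 describes the model and the algorithm. Section 3 states the theorem, and Section 4 concludes. The proofs are in Appendix A.

## 2 Optimization with crash constraints

### 2.1 Model and conditional distributions

As in [2], let $Y$ and $Z$ be independent Gaussian processes on $\mathcal D$ with continuous paths. An evaluation at $x$ returns
$$O(x)=\big(\mathbf 1_{Z(x)>0},\ \mathbf 1_{Z(x)>0}\,Y(x)\big).$$
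In a *sequential design* $(X_n)_{n\ge1}$, the point $X_1=x_1$ is fixed and $X_{n+1}$ is a Borel function of $O(X_1),\dots,O(X_n)$. These $n$ observations generate the $\sigma$-algebra $\mathcal F_n$. All $\sigma$-algebras are completed.

Let $\mu_n$ be the Gaussian law of $Y$ conditioned on its values at the successful points among $X_1,\dots,X_n$. Let $\nu_n$ be the law of $Z$ conditioned on the $n$ observed signs. In both definitions the points are treated as deterministic.

**Lemma 1.** *For any sequential design, $\mu_n\otimes\nu_n$ is a conditional law of $(Y,Z)$ given $\mathcal F_n$.*

*Proof.* This corresponds to Lemmas 3 and 4 of [2]. A direct proof is in Appendix A. □

We write $\mathbb P_n$ and $\mathbb E_n$ for probability and expectation under $\mu_n\otimes\nu_n$, with the first $n$ observations held fixed. This defines, for all $x$ simultaneously,
$$p_n(x)=\mathbb P_n(Z(x)>0),\qquad m_n(x)=\mathbb E_nY(x),\qquad k_n(x)=\mathbb E_n\big[(Y(x)-m_n(x))^2\big].$$

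### 2.2 Acquisition function

Call a point *certified* when both its success and its value are known. The set of certified points and the best certified value are
$$K_n=\{u\in\mathcal D:\ p_n(u)=1,\ k_n(u)=0\},\qquad M_n=\sup_{u\in K_n}Y(u),$$
with $\sup\emptyset=-\infty$. Put $M_\infty=\sup_nM_n$. The quantities $m_n,k_n,M_n$ are denoted $m_q^Y,k_q^Y,\tilde M_q$ in [2]. We write suprema because the maxima there need not be attained.

Under $\mathbb P_n$, we have $Y=m_n$ almost surely on a countable dense subset of $K_n$, hence on $K_n$ by continuity. So $M_n=\sup_{K_n}m_n$ is determined by the observations. It is $\mathcal F_n$-measurable, since a supremum over $u$ of a jointly Borel function is universally measurable.

Let $K_{n,x}$ and $M_{n,x}$ be the same objects after one more evaluation, at $x$. The algorithm, which is (13) in [2], is a sequential design satisfying
$$X_{n+1}\in\operatorname*{argmax}_{x\in\mathcal D}\ \mathbb E_n[M_{n,x}-M_n].\tag{1}$$

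As long as no point is certified, $M_n=-\infty$ and (1) needs an interpretation. We fix a reward $w\in\{0,1\}$ for the first certified point, and use throughout the convention
$$y-(-\infty)=w\quad(y\in\mathbb R),\qquad(-\infty)-(-\infty)=0.\tag{2}$$
It has no effect once $M_n$ is finite, in particular after the first success. Before then:

- With $w=1$, rule (1) maximizes the probability of certifying a point. If $Y$ has non-degenerate finite-dimensional distributions, this probability is $p_n(x)$, and we recover the feasibility search of [5, Section 3.2].
- With $w=0$, every point is a maximizer. This case therefore covers every possible way of starting the algorithm.

## 3 Convergence

A Gaussian process $\xi$ has the *NEB property* [11] if, for all $v\in\mathcal D$ and $r>0$,
$$\inf\Big\{\operatorname{var}\big(\xi(v)\mid\xi(u_1),\dots,\xi(u_j)\big):\ j\ge1,\ u_i\in\mathcal D,\ |u_i-v|\ge r\Big\}>0.\tag{3}$$

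**Theorem 1** (Theorem 1 of [2]). *Let $(X_n)$ be a sequential design satisfying (1), with $w=1$.*

1. *Almost surely, as $n\to\infty$,*
$$\sup_{x\in\mathcal D}p_n(x)\big(m_n(x)-M_n\big)^+\to0\qquad\text{and}\qquad\sup_{x\in\mathcal D}p_n(x)k_n(x)\to0.$$
2. *If $Y$ and $Z$ have the NEB property, then almost surely $(X_n)$ is dense in $\mathcal D$ and*
$$\max_{i\le n,\ Z(X_i)>0}Y(X_i)\ \to\ \sup_{u\in\mathcal D,\ Z(u)>0}Y(u).$$

*With $w=0$, that is, with an arbitrary start, the same conclusions hold almost surely on $\{M_\infty>-\infty\}$.*

*Proof.* See Appendix A. □

Thus the conclusions of [2] hold, however the algorithm starts, on almost every run where its criterion is eventually finite. With the natural start $w=1$, they hold with probability one.

**Remark 1.** Some provision for the start is necessary. The proof in [2] tacitly takes $M_1$ to be finite when it bounds the first term of its supermartingale. Suppose instead that $y-(-\infty)=+\infty$, and that $Y$ and $Z$ have the NEB property, so that they are non-degenerate. Before the first success, every new point then has an infinite criterion and is a maximizer. By continuity, $x_1$ has a closed neighborhood $U\subsetneq\mathcal D$ with $\mathbb P(Z<0\text{ on }U)>0$. A design that picks distinct points of $U$ until the first success obeys (1), yet with positive probability it never leaves $U$.

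The proof also gives the following analogue of the unconstrained consistency result of [3].

**Corollary 1.** *Without the NEB property, $M_n\to\sup_{\{Z>0\}}Y$ almost surely if $w=1$, and almost surely on $\{M_\infty>-\infty\}$ if $w=0$.*

*Proof.* See Appendix A. □

When $Y$ is non-degenerate, $M_n$ is the best successful observation. The limit in Part 2 therefore also holds for the squared exponential covariance, for example.

## 4 Conclusion

We have derived the convergence theorem of [2] from a telescoping sum, a Gaussian tail bound and one conditioning. The density argument does not use Part 1 and requires no estimate on the law of $Z$ given its signs. As in [2], the prior is fixed and the evaluations are noiseless. Estimated parameters and rates of convergence would need further arguments.

## A Proofs

Write $\|Y\|=\max_{\mathcal D}|Y|$, and let $\Phi$ be the standard Gaussian c.d.f. Besides basic measure theory and Gaussian conditioning, we use two textbook facts.

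- A Gaussian process with continuous paths on a compact metric space satisfies $\mathbb E\|Y\|<\infty$ [1, Theorem 2.9]. In particular, $\kappa=\sup_x\operatorname{var}Y(x)$ is finite.
- If $V\ge0$ is integrable, then $\mathbb P(\sup_n\mathbb E[V\mid\mathcal F_n]>t)\le\mathbb EV/t$ for $t>0$. This is Doob's maximal inequality [8].

**Proof of Lemma 1.** For $n=0$, the claim is the independence of $Y$ and $Z$. Assume it for $n$. Given $\mathcal F_n$, the point $x=X_{n+1}$ is constant, so we must condition $\mu_n\otimes\nu_n$ on $O(x)$. First reveal $\mathbf 1_{Z(x)>0}$. This involves only the second factor and gives $\mu_n\otimes\nu_{n+1}$. After a failure nothing else is revealed, and $\mu_{n+1}=\mu_n$. After a success, reveal $Y(x)$. This involves only the first factor and turns it into $\mu_{n+1}$. □

**Proof of Theorem 1.** Let $S$ be the whole sample space if $w=1$, and $S=\{M_\infty>-\infty\}$ if $w=0$.

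*The improvements telescope.* An evaluation cannot increase $k_n$, and it conditions $\nu_n$ on an event of positive probability. So certified points stay certified. A successful evaluation at $x$ also certifies $x$. Hence $(M_n)$ is nondecreasing and, $\mathbb P_n$-almost surely,
$$M_{n,x}-M_n\ge\mathbf 1_{Z(x)>0}\,(Y(x)-M_n)^+.$$
Put $\Delta_n=\mathbb E_n[M_{n+1}-M_n]$, which is the maximum in (1). By Lemma 1, for all $x\in\mathcal D$,
$$\Delta_n\ \ge\ \mathbb E_n\big[\mathbf 1_{Z(x)>0}(Y(x)-M_n)^+\big]\ =\ p_n(x)\,\mathbb E_n\big[(Y(x)-M_n)^+\big].\tag{4}$$
The sequence $(M_n)$ leaves $-\infty$ at most once and then stays in $[-\|Y\|,\|Y\|]$. Therefore
$$\mathbb E\sum_{n\ge1}\Delta_n=\mathbb E\sum_{n\ge1}(M_{n+1}-M_n)\le w+2\,\mathbb E\|Y\|<\infty.$$
So $\Delta_n\to0$ almost surely, and $\mathbb E\Delta_n\to0$.

*Part 1.* By (4) and Jensen's inequality, $p_n(x)(m_n(x)-M_n)^+\le\Delta_n$ for all $x$. (If $M_n=-\infty$, this is (4) itself.) The first limit follows.

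By the maximal inequality, $L=\|Y\|+\sup_n\mathbb E_n\|Y\|$ is almost surely finite. Fix $\varepsilon>0$. If $M_n$ is finite and $k_n(x)\ge\varepsilon^2$, then $M_n-m_n(x)\le L$, and
$$\mathbb E_n\big[(Y(x)-M_n)^+\big]\ \ge\ \mathbb P_n\big(Y(x)\ge M_n+1\big)\ \ge\ \Phi\Big(-\frac{L+1}{\varepsilon}\Big)=:c>0.$$
If $M_n=-\infty$ and $w=1$, the left side equals $1\ge c$. So on $S$, for all large $n$, (4) gives $p_n(x)\le\Delta_n/c$ wherever $k_n(x)\ge\varepsilon^2$. Thus
$$\sup_{x\in\mathcal D}p_n(x)k_n(x)\le\varepsilon^2+\kappa\Delta_n/c.$$
Let $n\to\infty$, and then $\varepsilon\to0$.

*Part 2.* Fix $v\in\mathcal D$. Taking expectations in (4) and applying Fatou's lemma gives $\mathbb E[\mathbf 1_{Z(v)>0}(Y(v)-M_\infty)^+]=0$. In other words,
$$\mathbb P\big(S\cap\{Z(v)>0,\ Y(v)>M_\infty\}\big)=0.\tag{5}$$

Let $B$ be an open ball centered at $v$, and put
$$A=\{X_n\notin B\text{ for all }n\},\qquad\mathcal G=\sigma\big(Y(u),Z(u):u\in\mathcal D\setminus B\big).$$
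Up to null sets, $X_{n+1}$ and $M_n$ are Borel functions of the first $n$ observations. Apply these same functions to the masked observations $\mathbf 1_{x\notin B}\,O(x)$. This defines a $\mathcal G$-measurable run $(X_n',M_n')$. By induction, the two runs choose the same points up to and including the first one in $B$. Hence $A=\{X'_n\notin B\text{ for all }n\}$, and on $A$ the variable $M'=\sup_nM_n'$ equals $M_\infty<+\infty$. In particular, $A\cap S\in\mathcal G$.

For $\xi\in\{Y,Z\}$, the residual $\xi(v)-\mathbb E[\xi(v)\mid\xi(u),\,u\in\mathcal D\setminus B]$ is Gaussian and independent of the conditioning variables. Its variance is the infimum in (3), so it is positive. Since $Y$ and $Z$ are independent, the conditional law of $(Y(v),Z(v))$ given $\mathcal G$ has a positive density on $\mathbb R^2$. Consequently,
$$Q=\mathbb P\big(Z(v)>0,\ Y(v)>M'\mid\mathcal G\big)>0\quad\text{almost surely on }A.$$
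But (5) gives $\mathbb E[\mathbf 1_{A\cap S}\,Q]=0$. Hence $\mathbb P(A\cap S)=0$.

Apply this to all balls with rational radius and center in a countable dense subset of $\mathcal D$. Almost surely on $S$, the design meets each of them, so it is dense. Its successful points are then dense in the relatively open set $\{Z>0\}$, and the continuity of $Y$ gives the last limit. If that set is empty, both sides equal $-\infty$. □

**Proof of Corollary 1.** Equation (5) does not use the NEB property. Applying it to a countable dense set of points $v$ gives, by continuity, $M_\infty\ge\sup_{\{Z>0\}}Y$ almost surely on $S$. Conversely, under $\mathbb P_n$ we have $Z>0$ almost surely on a countable dense subset of $K_n$. So $M_n\le\sup_{\{Z>0\}}Y$ almost surely. □
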